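\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal L}
\newcommand{\calS}{\mathcal S}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calD}{\mathcal D}
\newcommand{\dd}{\mathsf d}
\newcommand{\bfone}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
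\newcommand{\dv}{\operatorname{div}}

\title{Absolute Continuity of Hitting Laws and Equilibrium Measures\\
for Degenerate Diffusions with Smooth Coefficients\\ in Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Dahlberg's theorem, Brownian motion leaves a Lipschitz domain with a law
equivalent to surface measure. We prove a version of this theorem for every
stochastic differential equation with smooth coefficients, with no condition
on the rank of the noise or on the characteristic set of the boundary. If the
initial law has a density, then the exit law from a bounded Lipschitz domain
is absolutely continuous with respect to surface measure. Under H\"ormander's
condition this holds from every starting point. For the uniform initial law,
the two measures are equivalent off the characteristic set, and on that set
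exits occur only where the drift points outward. After a sufficiently strong
discount in time, the density is square integrable for operators in divergence
form and bounded on $C^2$ domains. In general it need not be better than
integrable, even for the third-order Langevin diffusion and a boundary of
class $C^{1,\alpha}$ for every $\alpha<1$. As an application, the
bounded-domain weak equilibrium measure of He--Li--Wang--Zhu (2026,
\textit{arXiv:2607.19752}) is a surface flux, with bounded density for
phase-space balls and integrable density for Lipschitz sets.
\end{abstract}

\noindent\textbf{Keywords:} harmonic measure; Dahlberg's theorem; degenerate
diffusion; characteristic points; equilibrium measure; third-order Langevin
diffusion; stochastic flows.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 60J45;
Secondary 35H10, 35J70, 60H10, 60J60.

\section{Introduction}

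\textit{Langevin algorithms} sample from a density proportional to
$e^{-U(\theta)/\eps}$ on $\R^d$ by simulating a diffusion that preserves it.
In the \textit{overdamped} diffusion the noise acts on every coordinate. In
the \textit{underdamped} diffusion it acts only on a momentum variable. In the
\textit{third-order Langevin diffusion} of Mou et al.~\cite{Mou} it acts only
on a further auxiliary variable:
\begin{equation}\label{eq:third}
\begin{cases}
 d\theta_t=p_t\,dt,\\
 dp_t=-L^{-1}\nabla U(\theta_t)\,dt+\gamma r_t\,dt,\\
 dr_t=-\gamma(p_t+r_t)\,dt+\sqrt{2\gamma\eps/L}\,dW_t .
\end{cases}
\end{equation}
Here $\gamma,L,\eps>0$, and the invariant measure $\pi$ has density
proportional to $e^{-H/\eps}$, where $H=U(\theta)+\frac L2(|p|^2+|r|^2)$.
Longer chains are studied in \cite{Dang}.

Transition times between metastable sets $A$ and $B$ are expressed through the
\textit{equilibrium measure} on $\partial A$ and its mass, the
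\textit{capacity}. For an elliptic diffusion, this measure is the conormal
derivative of the committor times surface measure. For \eqref{eq:third}, the
boundary has \textit{characteristic points}, at which the noise is tangent to
it, and the elliptic construction does not apply. Lee, Ramil and Seo
\cite{LRS} met this obstacle for the underdamped diffusion, and He, Li, Wang
and Zhu \cite{HLWZ} for \eqref{eq:third}. For phase-space balls, both papers
construct a \textit{weak} equilibrium measure $\eta$ through the identity
\begin{equation}\label{eq:weak}
 \int_{\partial A}F\,d\eta=\int h^*\,(-\calL F)\,d\pi ,
\end{equation}
where $\calL$ is the generator, $h^*$ is the adjoint committor and $F$ is a
test function. This is enough to prove Eyring--Kramers laws \cite{LRS,WZ}. It
does not say whether $\eta$ is a flux, that is, whether it has a density on
$\partial A$.

We will see that $\eta$ is a superposition of hitting laws. The question is
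therefore a case of a general one. Consider a Stratonovich equation in $\R^n$
and its generator,
\begin{equation}\label{eq:sde}
 dZ_t=X_0(Z_t)\,dt+\sum_{i=1}^mX_i(Z_t)\circ dW^i_t,
 \qquad
 \calL=X_0+\frac12\sum_{i=1}^mX_i^2 .
\end{equation}
Can $Z$ leave a domain through a set of zero area? We show that it cannot, if
the coefficients are smooth, the boundary is Lipschitz and the initial law has
a density.

Earlier work on this question falls into three groups. First, for Brownian
motion in a Lipschitz domain the answer is Dahlberg's theorem \cite{Dahlberg}.
Jerison and Kenig \cite{JK} derived it from a Rellich identity and extended it
to variable elliptic coefficients. Parabolic versions for cylinders and for
time-varying graphs are due to Fabes--Salsa \cite{FS} and Lewis--Murray
\cite{LM}.

Second, for degenerate operators in smooth domains, Fichera \cite{Fichera}
classified the boundary points that should carry data, and Stroock and
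Varadhan \cite{SV} developed the probabilistic theory. Ben Arous, Kusuoka and
Stroock \cite{BKS} studied the Poisson kernel on non-characteristic
boundaries. Recent work treats regular boundary points of a hypoelliptic
process \cite{RR} and sharp regularity at the kinetic grazing set \cite{KW}.

Third, Dahlberg-type theorems are known for particular degenerate operators
and geometries. Capogna, Garofalo and Nhieu \cite{CGN} treat H\"ormander sums
of squares under outer ball and nontangential accessibility conditions.
Orponen and Villa \cite{OV} treat flag domains in the Heisenberg group.
Nystr\"om \cite{Nystrom} and Litsg{\aa}rd--Nystr\"om \cite{LN} treat
Kolmogorov operators above certain graphs in a direction of the noise. These
theorems give scale-invariant estimates, which we do not claim, and some allow
boundaries that are not Lipschitz in the Euclidean sense. To our knowledge,
absolute continuity in an arbitrary Euclidean Lipschitz domain was not known
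for the Kolmogorov operator or for the Heisenberg sub-Laplacian.

Our results, for smooth coefficients and bounded Lipschitz domains, are the
following.
\begin{enumerate}[label=(\roman*)]
\item The exit law from a uniform starting point is absolutely continuous. It
is equivalent to surface measure off the characteristic set, and on that set
it is controlled by the outward drift. Under H\"ormander's condition, absolute
continuity holds from every point (Theorem~\ref{thm:main}).
\item The density of the discounted exit law lies in $L^2$ for operators in
divergence form, and in $L^\infty$ on $C^2$ domains (Theorem~\ref{thm:size}).
For \eqref{eq:third} on $C^{1,\alpha}$ domains, every integrability property
stronger than $L^1$ can fail (Theorem~\ref{thm:sharp}).
\item For \eqref{eq:third} killed outside a bounded domain, the weak
equilibrium measure of a Lipschitz set has a density, so the capacity is a
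surface integral (Corollary~\ref{cor:flux}).
\end{enumerate}

The usual Rellich argument fails here for two reasons. Differentiating the
equation transversally to the boundary produces derivatives that a degenerate
energy does not control. Moreover, a drift outside the span of the noise
cannot be removed by Girsanov's theorem, and Theorem~\ref{thm:sharp} shows
that with such a drift the $L^2$ estimate is false. We deal with the first
difficulty by moving the starting point of the stochastic flow instead of
differentiating the equation. This shows that near misses of the boundary are
rare, which for a symmetric operator is a Rellich estimate. For the second, we
fix the Brownian path and regard the exit time as a function of the starting
point. This function is locally monotone along a cone, hence differentiable
almost everywhere. Its gradient separates the exits into two classes. Those in
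the first class are also exits of the symmetric flow driven by the same path,
and those in the second are counted by the coarea formula.

Section~\ref{sec:main} states the results. Section~\ref{sec:sym} treats
symmetric operators, and Section~\ref{sec:drift} adds the drift and proves the
main theorem. Section~\ref{sec:size} studies the size of the density, and
Section~\ref{sec:flux} returns to equilibrium measures.
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains two
standard facts on duality and interior regularity.

\paragraph{Notation.}
We write $B(z,\rho)$ for an open Euclidean ball, $|G|$ for the Lebesgue
measure of a set $G$, $\mathcal H^{n-1}$ for Hausdorff measure, and
$x_+=\max(x,0)$. Vector fields are identified with first-order operators. The
symbols $\Pbb_z,\E_z$ refer to a process started at $z$. Constants $C,c>0$ may
depend on the domain and the vector fields, but not on the small parameter
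$\delta$. Dependence on the discount rate $\lambda$ is shown where it matters.

\section{Main Results}\label{sec:main}

\begin{assumption}[Coefficients]\label{ass:X}
The vector fields $X_0,\dots,X_m$ on $\R^n$, $n\ge2$, are $C^\infty$.
\end{assumption}

\begin{assumption}[Lipschitz domain]\label{ass:O}
The set $\Omega\subset\R^n$ is bounded and open. Near each boundary point it
is, in suitable orthonormal coordinates, the region above the graph of a
Lipschitz function.
\end{assumption}

\paragraph{Setup.}
Let $\tau=\inf\{t\ge0:Z_t\notin\Omega\}$. Only the process stopped at $\tau$
matters, so we cut off the vector fields outside a neighborhood of
$\overline\Omega$ and assume that they have compact support. Let $\sigma$ be
$\mathcal H^{n-1}$ restricted to $\partial\Omega$. The outward unit normal
$\nu$ exists $\sigma$-almost everywhere. The normal noise intensity and the
characteristic set are
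\[
 a=\Big(\sum_{i=1}^m(X_i\cdot\nu)^2\Big)^{1/2},
 \qquad \Gamma=\{a=0\},
\]
where we set $a=0$ at points without a normal. For $\lambda\ge0$ define the
\textit{exit measure}
\begin{equation}\label{eq:omega}
 \omega_\lambda(E)=\int_\Omega
 \E_z\big[e^{-\lambda\tau};\,\tau<\infty,\ Z_\tau\in E\big]\,dz,
 \qquad E\subset\partial\Omega\text{ Borel}.
\end{equation}
Its null sets do not depend on $\lambda$, and they are null for the exit law
under any initial density on $\Omega$. By \textit{H\"ormander's condition} we
mean that the Lie algebra generated by $X_0,\dots,X_m$ spans $\R^n$ at every
point of $\Omega$.

\begin{theorem}[Absolute continuity of hitting laws]\label{thm:main}
Under Assumptions~\ref{ass:X} and~\ref{ass:O}, there is $\lambda_0\ge1$ such
that the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\lambda\ge0$, $\omega_\lambda=k_\lambda\sigma$ for some
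$k_\lambda\in L^1(\sigma)$.
\item For every $\lambda\ge0$, $k_\lambda>0$ at $\sigma$-almost every point of
$\partial\Omega\setminus\Gamma$.
\item For $\lambda\ge\lambda_0$,
$k_\lambda\le2^{n+1}\lambda^{-1}(X_0\cdot\nu)_+$ at $\sigma$-almost every
point of $\Gamma$.
\item Under H\"ormander's condition, the measure
$\Pbb_z(\tau<\infty,\ Z_\tau\in\cdot\,)$ is absolutely continuous with respect
to $\omega_0$, and hence to $\sigma$, for every $z\in\Omega$. It is equivalent
to $\omega_0$ if $\Omega$ is connected and the Lie algebra generated by
$X_1,\dots,X_m$ alone spans $\R^n$ at every point of $\Omega$.
\end{enumerate}
\end{theorem}

The next theorem bounds the density in two situations. The first concerns the
operator in divergence form with the same noise as $\calL$, namely
\begin{equation}\label{eq:S}
 \calS f=\frac12\sum_{i=1}^m\dv\big((X_if)X_i\big)=\calL f-Yf,
 \qquad Y=X_0-\frac12\sum_{i=1}^m(\dv X_i)X_i .
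\end{equation}

\begin{theorem}[Size of the density]\label{thm:size}
Under Assumptions~\ref{ass:X} and~\ref{ass:O}, $\lambda_0$ can be chosen so
that the following statements also hold for $\lambda\ge\lambda_0$.
\begin{enumerate}[label=(\roman*)]
\item If $\calL=\calS$ in $\Omega$, then $k_\lambda=a\,g_\lambda$ with
$\|g_\lambda\|_{L^2(\sigma)}\le C\lambda^{-1/2}$.
\item If $\partial\Omega$ is of class $C^2$, then
$k_\lambda\in L^\infty(\sigma)$.
\end{enumerate}
Under H\"ormander's condition, the measure
$\E_z[e^{-\lambda\tau};\tau<\infty,\ Z_\tau\in\cdot\,]$ has density at most
$C_{z,\lambda}k_\lambda$ for every $z\in\Omega$.
\end{theorem}

Without either hypothesis, the space $L^1$ in Theorem~\ref{thm:main} cannot be
improved.

\begin{theorem}[No estimate beyond integrability]\label{thm:sharp}
Consider \eqref{eq:third} with any $d\ge1$ and any smooth $U$. Let
$\Upsilon:[0,\infty)\to[0,\infty)$ be continuous with
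$\Upsilon(s)/s\to\infty$ as $s\to\infty$. There are a bounded domain
$\Omega\subset\R^{3d}$, of class $C^{1,\alpha}$ for every $\alpha<1$, and a
closed ball $K\subset\Omega$ with the following property. If $k$ is the
density of the exit law from a point of $K$, or $k=k_\lambda$ for some
$\lambda\ge0$, then $\int\Upsilon(k)\,d\sigma=\infty$.
\end{theorem}

For the application, let $A,B,\calD\subset\R^{3d}$ be bounded Lipschitz
domains such that $\overline A$ and $\overline B$ are disjoint subsets of
$\calD$. Put $\Omega=\calD\setminus(\overline A\cup\overline B)$. Let
$\Pbb^*_z$ be the law of the diffusion whose generator $\calL^*$ is the formal
$\pi$-adjoint of that of \eqref{eq:third}. Set
$h^*(z)=\Pbb_z^*(Z_\tau\in\partial A)$ on $\Omega$, $h^*=1$ on $\overline A$,
and $h^*=0$ elsewhere.

\begin{corollary}[The weak equilibrium measure is a flux]\label{cor:flux}
Consider \eqref{eq:third} with smooth $U$. There is a nonnegative
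$k\in L^1(\partial A,\sigma)$ such that $\eta=k\sigma$ satisfies
\eqref{eq:weak} for every $F\in C_c^2(\calD\setminus\overline B)$. In
particular, the capacity $\eta(\partial A)$ equals
$\int_{\partial A}k\,d\sigma$. If $A,B,\calD$ are of class $C^2$, then $k$ is
bounded.
\end{corollary}

\begin{remark}[Phase-space balls]
For the balls of \cite{HLWZ}, that paper identifies entrance times with first
contact times. Hence $\eta$ is its bounded-domain weak equilibrium measure.
Boundedness of $k$ gives $\eta\{|r|\le b\}\le Cb^d$ for all $b>0$.
\end{remark}

\begin{remark}[Two special cases]
For a sub-Laplacian on a Carnot group we have $\calL=\calS$. In every
connected bounded Euclidean Lipschitz domain, harmonic measure is therefore
equivalent to the horizontal perimeter $a\sigma$. The factor $a$ cannot be
dropped, because characteristic sets of $C^{1,\alpha}$ surfaces can have
positive area \cite{Balogh}. Next, suppose that
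$\partial_t+X_0,X_1,\dots,X_m$ satisfy H\"ormander's condition in
$\R\times\Omega$, as they do for \eqref{eq:third}. Applying
Theorem~\ref{thm:main}(iv) to $(t,Z_t)$ in the domains $(-1,T)\times\Omega$
shows that, on $\{\tau<\infty\}$, the pair $(\tau,Z_\tau)$ has a density with
respect to $dt\otimes\sigma$ from every starting point.
\end{remark}

We now fix the charts and the flows used in the proofs.

\paragraph{Charts.}
Let $\dd(z)=\dist(z,\Omega^c)$. By Assumption~\ref{ass:O}, $\partial\Omega$ is
covered by finitely many balls $O_l=B(\xi_l,r_0)$, $\xi_l\in\partial\Omega$,
with the following property. There are unit vectors $e_l$ and
$\Lambda$-Lipschitz functions $\rho_l:\R^n\to\R$, $\Lambda\ge1$, such that
\[
 \rho_l(z+he_l)=\rho_l(z)+h\quad(h\in\R),\qquad
 \Omega\cap4O_l=\{\rho_l>0\}\cap4O_l .
\]
Here $\rho_l$ is the height above the graph and $jO_l=B(\xi_l,jr_0)$. It
follows that
\begin{equation}\label{eq:dist}
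 \dd\le\rho_l\le\Lambda\dd\qquad\text{on }\Omega\cap2O_l .
\end{equation}
Fix $0<\vartheta\le\min\{r_0,1/(4\Lambda)\}$ such that the balls $O_l$ cover
the $2\vartheta$-neighborhood of $\partial\Omega$. Call a diffeomorphism
$\phi$ of $\R^n$ \textit{near the identity} if $|\phi(z)-z|\le\vartheta$ and
$\|D\phi(z)-I\|\le\vartheta$ for all $z$. Such a map satisfies
\begin{equation}\label{eq:cone}
 \rho_l\big(\phi(z+he_l+y)\big)\ge\rho_l\big(\phi(z)\big)+\frac h4
 \qquad\text{whenever }h\ge4\Lambda|y| .
\end{equation}
Indeed, the vector $\phi(z+he_l+y)-\phi(z)-he_l$ has norm at most
$|y|+\vartheta(h+|y|)\le9h/(16\Lambda)$.

\paragraph{Flows.}
Let $\Phi_t$ be the stochastic flow of \eqref{eq:sde}. Let $\Psi_t$ be the
flow with drift $X_0-Y$ and the same Brownian motion, so that its generator is
$\calS$. We use the following facts from \cite[Chapter~4]{Kunita}. Almost
surely, each $\Phi_t$ is a smooth diffeomorphism, equal to the identity
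outside a fixed compact set, and all spatial derivatives are jointly
continuous in $(t,z)$. Put $\Phi_{s,t}=\Phi_t\circ\Phi_s^{-1}$. For a finite
stopping time $T$, the flow $(\Phi_{T,T+t})_{t\ge0}$ is a copy of $\Phi$
independent of the past. The same holds for $\Psi$. The exit measures of the
two flows are denoted by $\omega^\Phi_\lambda=\omega_\lambda$ and
$\omega^\Psi_\lambda$.

Set $T_0=0$ and
\[
 T_{j+1}=\inf\{t>T_j:\Phi_{T_j,t}\text{ is not near the identity}\}
 \wedge(T_j+1).
\]
By continuity, $\Phi_{T_j,t}$ is near the identity for all
$t\in[T_j,T_{j+1}]$. The increments $T_{j+1}-T_j$ are positive, independent
and identically distributed. Choose $\lambda_0\ge1$ with
$\E e^{-\lambda_0T_1}\le2^{-n-1}$. Then, for $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:renewal}
 \sum_{j\ge0}2^{nj}\,\E e^{-\lambda T_j}\le2,
 \qquad
 \|\det D(\Phi_t^{-1})\|_\infty\le2^{nj}\quad\text{for }t\le T_j .
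\end{equation}
The second bound holds because $\Phi_t$ is a composition of at most $j$ maps
near the identity. Splitting the time axis at the $T_j$ gives
\begin{equation}\label{eq:jac}
 \E\int_0^\infty e^{-\lambda t}\|\det D(\Phi_t^{-1})\|_\infty\,dt
 \le\frac{2^{n+1}}\lambda .
\end{equation}
We enlarge $\lambda_0$ so that \eqref{eq:renewal} and \eqref{eq:jac} also hold
for $\Psi$ with its own stopping times. We also require
$\lambda_0\ge1+\sup\hat c$, where $\hat c$ is the bounded function in
Lemma~\ref{lem:dual}.

\subsection{A Rellich Estimate for the Symmetric Flow}\label{sec:sym}

In this subsection $Z_t=\Psi_t(z)$ and $\lambda\ge\lambda_0$. Let
$\tau_\delta$ be the exit time from $\Omega_\delta=\{\dd>\delta\}$, and put
\[
 u(z)=\E_z\int_0^\tau e^{-\lambda t}\,dt,\qquad
 u_\delta(z)=\E_z\int_0^{\tau_\delta}e^{-\lambda t}\,dt .
\]
The first lemma says that few trajectories come within distance $\delta$ of
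the boundary without touching it.

\begin{lemma}[Near misses]\label{lem:miss}
For $0<\delta<\vartheta$, we have $\int(u-u_\delta)\,dz\le C\delta/\lambda$.
\end{lemma}

\begin{proof}
Fix the Brownian path and $t\ge0$. The starting points for which
$\tau_\delta\le t<\tau$ form the set
\[
 M_t=\Big\{z:0<\min_{s\le t}\dd(\Psi_s(z))\le\delta\Big\}.
\]
Let $z\in M_t$. The minimum is attained in some interval
$I_j=[T_j,T_{j+1}\wedge t]$ with $T_j\le t$. The point $w=\Psi_{T_j}(z)$ lies
in $\Omega$ and satisfies $\dd(w)<2\vartheta$, so it belongs to some $O_l$.
For $s\in I_j$, the point $\Psi_{T_j,s}(w)$ lies in $\Omega\cap2O_l$. By
\eqref{eq:dist},
\[
 f_{j,l}(w):=\min_{s\in I_j}\rho_l\big(\Psi_{T_j,s}(w)\big)\in(0,\Lambda\delta].
\]
By \eqref{eq:cone}, $f_{j,l}(w+he_l)\ge f_{j,l}(w)+h/4$ for all $w\in\R^n$ and
$h\ge0$. Each line parallel to $e_l$ therefore meets
$\{0<f_{j,l}\le\Lambda\delta\}$ in a set of length at most $4\Lambda\delta$.
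By Fubini's theorem, the part of this set in $O_l$ has volume at most
$C\delta$. Pulling back by $\Psi_{T_j}$ and using \eqref{eq:renewal}, we get
\[
 |M_t|\le C\delta\sum_{j\ge0}2^{nj}\bfone_{\{T_j\le t\}} .
\]
Since $\int(u-u_\delta)\,dz=\E\int_0^\infty e^{-\lambda t}|M_t|\,dt$, the
first bound in \eqref{eq:renewal} finishes the proof.
\end{proof}

Symmetry converts this volume bound into an energy bound. The semigroup of
$\Psi$ preserves $C_c^\infty(\R^n)$ and is symmetric for Lebesgue measure, by
Lemma~\ref{lem:dual}. Hence $C_c^\infty$ is a core for its generator on $L^2$.
Its Dirichlet form is regular, with domain $\calF$ the completion of
$C_c^\infty$ under
\[
 \calE_\lambda(f,g)=\frac12\sum_{i=1}^m\int X_if\,X_ig\,dz+\lambda\int fg\,dz .
\]
For $f\in\calF$, $X_if$ is the distributional derivative. Compactly supported
Lipschitz functions belong to $\calF$, by mollification.

We use the description of killed processes in \cite[Section~4.4]{FOT}. For an
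open set $O$, let $\calF_O$ consist of the elements of $\calF$ that vanish
quasi-everywhere outside $O$. The resolvent $R_\lambda^O$ of the process
killed on leaving $O$ is symmetric, maps $L^2$ into $\calF_O$, and satisfies
\begin{equation}\label{eq:part}
 \calE_\lambda(R^O_\lambda f,g)=\int fg\,dz,\qquad g\in\calF_O .
\end{equation}

The next proposition plays the role of the Rellich identity in \cite{JK}. Its
first step is a finite-difference form of Hadamard's variational formula; see
\cite{SS} for domain perturbation estimates in the elliptic case.

\begin{proposition}[Weighted $L^2$ estimate]\label{prop:L2}
We have $\omega_\lambda^\Psi=a\,g_\lambda\,\sigma$ with
$\|g_\lambda\|_{L^2(\sigma)}\le C\lambda^{-1/2}$, where $C$ does not depend on
$\lambda\ge\lambda_0$.
\end{proposition}

\begin{proof}
We have $u=R_\lambda^\Omega\bfone_\Omega$ and
$u_\delta=R_\lambda^{\Omega_\delta}\bfone_\Omega\in\calF_{\Omega_\delta}
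\subset\calF_\Omega$. By \eqref{eq:part},
\[
 \calE_\lambda(u,u)=\int u\,dz,\qquad
 \calE_\lambda(u,u_\delta)=\calE_\lambda(u_\delta,u_\delta)=\int u_\delta\,dz .
\]
Thus $\calE_\lambda(u-u_\delta,u-u_\delta)=\int(u-u_\delta)\,dz$. The function
$u_\delta$ vanishes on the open set $\{\dd<\delta\}$, so Lemma~\ref{lem:miss}
gives
\begin{equation}\label{eq:layer}
 \frac1\delta\int_{\{\dd<\delta\}}\sum_i|X_iu|^2\,dz\le\frac C\lambda .
\end{equation}

For $g\in C_c^\infty$ and $z\in\Omega$, Dynkin's formula reads
$g(z)-\E_z[e^{-\lambda\tau}g(Z_\tau)]=R_\lambda^\Omega(\lambda-\calS)g(z)$.
Integrating over $\Omega$ and using the symmetry of $R_\lambda^\Omega$, we
obtain
\begin{equation}\label{eq:green}
 \int g\,d\omega_\lambda^\Psi=\int_\Omega g\,dz-\calE_\lambda(u,g).
\end{equation}
By mollification, \eqref{eq:green} holds for compactly supported Lipschitz
$g$.

Let $f\in C_c^\infty(O_l)$ and take $g=f\,(1-|\rho_l|/\delta)_+$, which equals
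$f$ on $\partial\Omega$. Note that $X_iu=0$ almost everywhere outside
$\Omega$. As $\delta\downarrow0$, all terms on the right of \eqref{eq:green}
tend to zero, except the one in which $X_i$ falls on the cutoff. Hence
\[
 \int f\,d\omega^\Psi_\lambda
 =\lim_{\delta\downarrow0}\frac1{2\delta}
 \int_{\{0<\rho_l<\delta\}}f\sum_iX_iu\,X_i\rho_l\,dz .
\]
Write $z=\xi+he_l$ with $\rho_l(\xi)=0$. Then
$dz=|\nabla\rho_l(\xi)|^{-1}\mathcal H^{n-1}(d\xi)\,dh$ and
$\nabla\rho_l(z)=\nabla\rho_l(\xi)$. On $\partial\Omega\cap4O_l$, this
gradient equals $-|\nabla\rho_l|\nu$. By dominated convergence,
\[
 \lim_{\delta\downarrow0}\frac1\delta\int_{\{0<\rho_l<\delta\}}
 f^2\sum_i|X_i\rho_l|^2\,dz=\int f^2a^2|\nabla\rho_l|\,d\sigma
 \le\Lambda\|af\|_{L^2(\sigma)}^2 .
\]
The Cauchy--Schwarz inequality, \eqref{eq:dist} and \eqref{eq:layer} now give
\[
 \Big|\int f\,d\omega_\lambda^\Psi\Big|
 \le C\lambda^{-1/2}\|af\|_{L^2(\sigma)} .
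\]
A partition of unity extends this bound to all smooth $f$. Thus
$af\mapsto\int f\,d\omega_\lambda^\Psi$ is a bounded linear functional on a
subspace of $L^2(\sigma)$, and the Riesz representation theorem provides
$g_\lambda$.
\end{proof}

The power $\lambda^{-1/2}$ is the correct one. This allows us to transfer a
short-time lower bound from continuous functions to Borel sets.

\begin{lemma}[Lower bound]\label{lem:lower}
For every Borel set $E\subset\partial\Omega$,
\[
 \liminf_{\lambda\to\infty}\lambda^{1/2}\omega_\lambda^\Psi(E)
 \ge\frac1{e\sqrt{2\pi}}\int_Ea\,d\sigma .
\]
\end{lemma}

\begin{proof}
Let $f\in C_c(O_l)$ be nonnegative. Fix $s>0$ and a point
$\xi\in\partial\Omega\cap O_l$ at which $\rho_l$ is differentiable. Start the
process at $z=\xi+s\lambda^{-1/2}e_l$. As $\lambda\to\infty$, we have
$\sup_{t\le1/\lambda}|Z_t-\xi|\to0$ in probability. Moreover,
$\lambda^{1/2}(Z_{1/\lambda}-z)$ converges in law to $\sum_iX_i(\xi)W_1^i$. It
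follows that $\lambda^{1/2}\rho_l(Z_{1/\lambda})$ converges in law to
$s-|\nabla\rho_l(\xi)|a(\xi)\mathcal N$, where $\mathcal N$ is standard
normal. If $Z_{1/\lambda}\in4O_l$ and $\rho_l(Z_{1/\lambda})<0$, then
$\tau\le1/\lambda$. Hence
\[
 \liminf_{\lambda\to\infty}\E_z[e^{-\lambda\tau}f(Z_\tau)]
 \ge e^{-1}f(\xi)\,\Pbb\big(|\nabla\rho_l(\xi)|a(\xi)\mathcal N>s\big).
\]
These starting points lie in $\Omega$ for $s<\lambda^{1/2}r_0$, and
$dz=\lambda^{-1/2}|\nabla\rho_l(\xi)|^{-1}\sigma(d\xi)\,ds$. Fatou's lemma and
$\E\mathcal N_+=(2\pi)^{-1/2}$ yield
\[
 \liminf_{\lambda\to\infty}\lambda^{1/2}\int f\,d\omega_\lambda^\Psi
 \ge\frac1{e\sqrt{2\pi}}\int fa\,d\sigma .
\]
By a partition of unity, this holds for all continuous $f\ge0$. Finally,
Proposition~\ref{prop:L2} gives
\[
 \lambda^{1/2}\Big|\omega_\lambda^\Psi(E)-\int f\,d\omega^\Psi_\lambda\Big|
 \le C\|\bfone_E-f\|_{L^2(\sigma)},
\]
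uniformly in $\lambda\ge\lambda_0$. Let $f\to\bfone_E$ in $L^2(\sigma)$.
\end{proof}

\subsection{Pathwise Change of Drift}\label{sec:drift}

We now compare the two flows. For a fixed Brownian path and $z\in\Omega$,
write
\[
 \tau(z)=\inf\{t\ge0:\Phi_t(z)\notin\Omega\}\in(0,\infty].
\]
This function is lower semicontinuous. The next lemma rests on the classical
differentiability of monotone functions of several variables \cite{CC}, whose
short proof we include.

\begin{lemma}[Differentiability of the exit time]\label{lem:diff}
Almost surely, for almost every $z$ with $\tau(z)<\infty$, the function $\tau$
is finite near $z$ and differentiable at $z$.
\end{lemma}

\begin{proof}
Consider a chart $l$ and rationals $0\le q<q'$ such that $\Phi_{q,s}$ is near
the identity for all $s\in[q,q']$. For $w\in\R^n$ put
\[
 \tilde\tau(w)=q'\wedge\inf\{s\in[q,q']:\rho_l(\Phi_{q,s}(w))\le0\}.
\]
By \eqref{eq:cone}, $\tilde\tau$ is nondecreasing in the direction $e_l$, and
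\[
 \tilde\tau(w-4\Lambda|y|e_l)\le\tilde\tau(w+y)
 \le\tilde\tau(w+4\Lambda|y|e_l),\qquad y\in\R^n .
\]
By Lebesgue's theorem on monotone functions and Fubini's theorem, $\tilde\tau$
has a finite derivative along $e_l$ at almost every $w$. At such a point, the
last display gives
$\limsup_{y\to0}|\tilde\tau(w+y)-\tilde\tau(w)|/|y|<\infty$. Stepanov's
theorem \cite[3.1.9]{Federer} states that a function is differentiable almost
everywhere on the set where this upper limit is finite. Hence
$\tilde\tau\circ\Phi_q$ is differentiable almost everywhere. Discard the
exceptional null sets of all the countably many triples $(l,q,q')$.

Let $z$ be a remaining point with $\tau(z)<\infty$, and let $O_l$ contain its
exit point. Choose rationals $0\le q<\tau(z)<q'$ so close that $(l,q,q')$ is
one of these triples and $\Phi_q(z)\in O_l$. For $z'$ near $z$, we have
$\tau(z')>q$ and $\Phi_q(z')\in O_l$, so that $\Phi_s(z')\in2O_l$ for
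$s\in[q,q']$. Therefore $\tau\wedge q'=\tilde\tau\circ\Phi_q$ near $z$. The
right side is continuous at $z$, with value less than $q'$. Thus
$\tau=\tilde\tau\circ\Phi_q$ near $z$.
\end{proof}

The following proposition is the central step. If one flow does not exit
through a set, then the other can do so only at the rate of the flux of $Y$.

\begin{proposition}[Change of drift]\label{prop:drift}
Let $E\subset\partial\Omega$ be a Borel set with $\omega_0^\Psi(E)=0$. Then
\[
 \omega_\lambda^\Phi(E)\le\frac{2^{n+1}}\lambda\int_E(Y\cdot\nu)_+\,d\sigma,
 \qquad\lambda\ge\lambda_0 .
\]
The same statement holds with $\Phi$ and $\Psi$ exchanged and $Y$ replaced by
$-Y$.
\end{proposition}

\begin{proof}
Neither Lemma~\ref{lem:diff} nor the argument below uses the symmetry of
$\calS$, so it suffices to prove the first statement.

\smallskip
\noindent\textit{Step 1: decomposition of the flow.}
We use Kunita's decomposition \cite{Kunita81}. Let $\Theta_t$ be the flow of
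the random ordinary differential equation
\[
 \partial_t\Theta_t=D\Psi_t(\Theta_t)^{-1}\,Y(\Psi_t(\Theta_t)),
 \qquad\Theta_0=\mathrm{id}.
\]
Its vector field is continuous in time, and smooth with compact support in
space. By the It\^o--Ventzell formula, $\Psi_t\circ\Theta_t$ solves
\eqref{eq:sde}, so $\Phi_t=\Psi_t\circ\Theta_t$. The map
$(t,z)\mapsto\Theta_t(z)$ is $C^1$, and the chain rule gives
\begin{equation}\label{eq:v}
 \partial_t\Theta_t(z)=D\Theta_t(z)\,v_t(z),\qquad
 v_t(z):=D\Phi_t(z)^{-1}\,Y(\Phi_t(z)).
\end{equation}

For rational $q\ge0$, let $N_q$ be the set of $w\in\Omega$ for which the path
$(\Psi_{q,s}(w))_{s\ge q}$ first leaves $\Omega$ at a point of $E$. Then
$\E|N_q|=\omega_0^\Psi(E)=0$. Hence $N=\bigcup_q\Psi_q^{-1}(N_q)$ is almost
surely a Lebesgue null set. Fix a Brownian path for which this and
Lemma~\ref{lem:diff} hold.

Let $G$ be the set of $z\in\Omega$ with $\tau(z)<\infty$ and
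$\Phi_{\tau(z)}(z)\in E$. After removing a Borel null set, we may assume that
$\tau$ is differentiable at every point of $G$. Put
\[
 J(z)=1+\nabla\tau(z)\cdot v_{\tau(z)}(z),\qquad
 G_+=G\cap\{J>0\},\qquad G_-=G\cap\{J\le0\}.
\]

\smallskip
\noindent\textit{Step 2: the set $G_+$ is null.}
Define $\Xi(z)=\Theta_{\tau(z)}(z)$ on $\{\tau<\infty\}$. We first show that
$\Xi(G_+)\subset N$. Let $z\in G_+$, and set $t=\tau(z)$, $w=\Xi(z)$ and
$z_s=\Theta_s^{-1}(w)$. By \eqref{eq:v} and the implicit function theorem,
\[
 z_s=z+(t-s)v_t(z)+o(t-s)\qquad\text{as }s\uparrow t .
\]
Consequently $\tau(z_s)-s=(t-s)J(z)+o(t-s)$. There is thus a rational
$q\in[0,t)$ such that $\tau(z_s)>s$ for all $s\in[q,t)$. For these $s$,
\[
 \Psi_s(w)=\Phi_s(z_s)\in\Omega,\qquad\text{whereas}\qquad
 \Psi_t(w)=\Phi_t(z)\in E .
\]
This says that $\Psi_q(w)\in N_q$, so $w\in N$.

Next, $\Xi$ is differentiable at $z$, with
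\[
 D\Xi(z)=D\Theta_t(z)\big(I+v_t(z)\nabla\tau(z)^\top\big),\qquad
 \det D\Xi(z)=J(z)\det D\Theta_t(z)\ne0 .
\]
Hence there is an integer $j$ such that $\Xi$ is defined on $B(z,1/j)$ and
$|\Xi(z')-\Xi(z)|\ge|z'-z|/j$ on that ball. Sort the points of $G_+$ according
to $j$, and divide each class into countably many pieces of diameter less than
$1/j$. On each piece, $\Xi$ is injective with a Lipschitz inverse. Each piece
is therefore a Lipschitz image of a subset of $N$, and $|G_+|=0$.

\smallskip
\noindent\textit{Step 3: the set $G_-$ is controlled by the flux.}
On $G_-$ we have $\nabla\tau\cdot v_\tau\le-1$, and in particular
$\nabla\tau\ne0$. The set $G_-$ is a countable union of measurable sets on
each of which $\tau$ is Lipschitz \cite[3.1.8]{Federer}. The coarea formula,
applied on each of them, gives
\begin{equation}\label{eq:coarea}
 \int_{G_-}e^{-\lambda\tau}\,dz=\int_0^\infty e^{-\lambda t}
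 \int_{G_-\cap\{\tau=t\}}\frac{d\mathcal H^{n-1}}{|\nabla\tau|}\,dt .
\end{equation}
The slice $G_-\cap\{\tau=t\}$ is contained in $\Phi_t^{-1}(E)$, a subset of
the boundary of $\Phi_t^{-1}(\Omega)$. At $\mathcal H^{n-1}$-almost every
point $z$ of the slice, this boundary has a tangent plane and an outward unit
normal $\nu_t(z)$. If $\nabla\tau(z)\cdot y>0$, then $\tau(z+hy)>t$ for small
$h>0$. Thus $z+hy\in\Phi_t^{-1}(\Omega)$, and so $\nu_t(z)\cdot y\le0$. This
forces $\nabla\tau=-|\nabla\tau|\nu_t$ at $z$. The inequality $J\le0$ becomes
\[
 \frac1{|\nabla\tau|}\le v_t\cdot\nu_t .
\]
Since $v_t$ is the pullback of $Y$ by $\Phi_t$, the change of variables for
surface fluxes bounds the inner integral in \eqref{eq:coarea} by
\[
 \int_{\Phi_t^{-1}(E)}(v_t\cdot\nu_t)_+\,d\mathcal H^{n-1}
 =\int_E(Y\cdot\nu)_+\,|\det D(\Phi_t^{-1})|\,d\sigma .
\]
Together with Step~2, this gives, almost surely,
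\[
 \int_Ge^{-\lambda\tau}\,dz\le\int_E(Y\cdot\nu)_+\,d\sigma
 \int_0^\infty e^{-\lambda t}\|\det D(\Phi_t^{-1})\|_\infty\,dt .
\]
The left side has expectation $\omega_\lambda^\Phi(E)$, and \eqref{eq:jac}
completes the proof.
\end{proof}

The main theorem follows by using Proposition~\ref{prop:drift} once in each
direction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ be a Borel set with $\sigma(E\setminus\Gamma)=0$.
Proposition~\ref{prop:L2} gives $\omega_0^\Psi(E)=0$. By \eqref{eq:S},
$Y\cdot\nu=X_0\cdot\nu$ almost everywhere on $\Gamma$. Hence
Proposition~\ref{prop:drift} yields
\[
 \omega_\lambda(E)\le\frac{2^{n+1}}\lambda\int_E(X_0\cdot\nu)_+\,d\sigma,
 \qquad\lambda\ge\lambda_0 .
\]
The case $\sigma(E)=0$ proves (i), and the case $E\subset\Gamma$ proves (iii).

For (ii), let $E=\{k_\lambda=0\}$, so that $\omega_0^\Phi(E)=0$. The second
statement of Proposition~\ref{prop:drift} gives
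$\omega_\mu^\Psi(E)\le C/\mu$ for all $\mu\ge\lambda_0$. By
Lemma~\ref{lem:lower}, $\int_Ea\,d\sigma=0$. Thus
$\sigma(E\setminus\Gamma)=0$.

For (iv), let $h(z)=\Pbb_z(\tau<\infty,\ Z_\tau\in E)$. By
Lemma~\ref{lem:interior}, $h$ is smooth and $\calL h=0$ in $\Omega$. If
$\omega_0(E)=\int_\Omega h\,dz=0$, then $h$ vanishes everywhere. Under the
additional hypotheses in (iv), Bony's strong maximum principle \cite{Bony}
states that a nonnegative solution which vanishes at one point vanishes
identically. This gives the equivalence.
\end{proof}

\subsection{Bounded and Unbounded Densities}\label{sec:size}

On a $C^2$ boundary, a barrier at the scale of the normal noise intensity
bounds the density, whatever the size of that intensity.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Part (i) is Proposition~\ref{prop:L2}, and the last assertion follows from
Lemma~\ref{lem:interior}. We prove (ii). Let $\rho\in C_c^2(\R^n)$ be positive
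in $\Omega$ and equal to the signed distance near $\partial\Omega$. Put
$b=\sum_{i\ge1}(X_i\rho)^2$. By Lemma~\ref{lem:dual} and the choice of
$\lambda_0$, the occupation measure
\[
 \int_\Omega\E_z\int_0^\tau e^{-\lambda t}\bfone_{\{Z_t\in\,\cdot\,\}}\,dt\,dz
\]
has a density $\hat u$ satisfying
$\hat u(z)\le\hat\E_z\int_0^\tau e^{-t}dt\le1$. Here $\hat\E_z$ refers to the
diffusion with generator $\hat\calL=\hat X_0+\frac12\sum_iX_i^2$. We claim
that
\begin{equation}\label{eq:barrier}
 \hat u\,b\le C\rho\qquad\text{in }\Omega .
\end{equation}

Fix $z\in\Omega$ with $\beta=b(z)>0$. Since $\sqrt b$ is Lipschitz, there is
$c_1>0$, independent of $z$, with $b\ge\beta/2$ on $B(z,c_1\sqrt\beta)$. Let
$C_0\ge1$ bound $|\hat\calL\rho|$ and $|\hat\calL(|\cdot-z|^2)|$ on $\Omega$,
uniformly in $z$, and put $c_2=1/(8C_0)$. If $\rho(z)\ge c_2\beta$, then
\eqref{eq:barrier} follows from $\hat u\le1$. Otherwise $z$ belongs to
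\[
 O=\Omega\cap B(z,c_1\sqrt\beta)\cap\{\rho<c_2\beta\}.
\]
For $M\ge2/c_2$ consider
\[
 V(y)=M\Big(\frac{\rho(y)}\beta-\frac{\rho(y)^2}{2c_2\beta^2}\Big)
 +\frac{|y-z|^2}{c_1^2\beta}.
\]
Then $V\ge0$ on $\overline O$ and $V\ge1$ on $\partial O\cap\Omega$. In $O$,
\[
 \hat\calL V\le\frac1\beta\Big(C_0M-\frac M{4c_2}+\frac{C_0}{c_1^2}\Big)
 =\frac{C_0}\beta\big(c_1^{-2}-M\big).
\]
Since $b$ is bounded, we can choose $M$ independently of $z$ so that
$\hat\calL V\le-1$. If $\tau_O$ is the exit time from $O$, Dynkin's formula
gives
\[
 \hat u(z)\le\hat\E_z\tau_O+\hat\Pbb_z(Z_{\tau_O}\in\Omega)
 \le V(z)\le M\rho(z)/\beta .
\]
This proves \eqref{eq:barrier}.

Now let $0\le f\in C_c^\infty(\R^n)$, and let $\chi\in C_c^\infty((-1,1))$
with $\chi(0)=1$. Dynkin's formula for $g=f\chi(\rho/\delta)$ gives
\[
 \int f\,d\omega_\lambda=\int_\Omega g\,dz
 +\int_\Omega\hat u\,(\calL-\lambda)g\,dz .
\]
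The integrands vanish outside the layer $\Omega\cap\{\rho<\delta\}$, which has
volume $O(\delta)$. On this layer,
\[
 |(\calL-\lambda)g|\le C_{f,\lambda}\Big(1+\frac{\sqrt b}\delta\Big)
 +Cf\Big(\frac1\delta+\frac b{\delta^2}\Big).
\]
There we also have $\hat u\,b\le C\delta$ and $\hat u\sqrt b\le C\sqrt\delta$,
by \eqref{eq:barrier}. Hence
\[
 \int f\,d\omega_\lambda\le\limsup_{\delta\downarrow0}\frac C\delta
 \int_{\Omega\cap\{\rho<\delta\}}f\,dz=C\int f\,d\sigma . \qedhere
\]
\end{proof}

Below $C^2$ regularity, the boundary can carry thin fins that have almost no
area and yet intercept almost every trajectory arriving near them. The
mechanism resembles the crushed ice effect of Rauch and Taylor \cite{RT}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\theta^1,p^1,r^1$ for the first coordinates of $\theta,p,r$, and let
$\mathbf e$ be the first basis vector of $\R^d$. Let $K$ be the closed ball of
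radius $\kappa/10$ about $(-\kappa\mathbf e,\mathbf e,0)$. Fix $\kappa>0$ so
small that every solution starting in $K$, with $|r_t|<2$ on $[0,4\kappa]$,
satisfies $|\theta_t|\le1$ and $|p_t-\mathbf e|\le1/2$ on that interval. Such
a path stays in $B(0,3)$, and $\theta^1$ increases at a speed in $[1/2,3/2]$.
In particular, $\theta^1_t<-\kappa/2$ for $t\le\kappa/4$, and $\theta^1$
reaches $0$ before time $3\kappa$.

For $j\ge1$, let $I_j=(2^{-j},2^{-j+1})$, with open middle third $I_j'$.
Consider the event
\[
 \mathcal A_j=\big\{|r_t|<2\text{ on }[0,4\kappa],\quad
 r^1_t\in I_j'\text{ on }[\kappa/4,4\kappa]\big\}.
\]
It is an open set of paths. A control can make $r$ follow any smooth curve
starting at $r_0$, so the support theorem \cite{SV} gives
$\Pbb_z(\mathcal A_j)>0$ for $z\in K$. By lower semicontinuity,
$m_j=\inf_{z\in K}\Pbb_z(\mathcal A_j)>0$. These numbers do not depend on the
domain, which we now construct.

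Let $\zeta\in C_c^\infty((-1,1))$ satisfy $0\le\zeta\le1$ and $\zeta(0)=1$.
For large numbers $M_j\ge j$, put
\[
 \ell_j=e^{-M_j},\qquad D_j=M_j\ell_j,\qquad h_j=M_j^4\ell_j^2,\qquad
 \psi_j(s)=h_j\sum_{x\in D_j\mathbb Z\cap I_j'}
 \zeta\Big(\frac{s-x}{\ell_j}\Big).
\]
Take $M_j$ so large that the bumps have disjoint supports in $I_j$, that
$h_j\le\kappa/2$ and $D_j\le1$, and that $|\psi_j'|\le1$. We have
$\|\psi_j\|_{C^{1,\alpha}}\le CM_j^4\ell_j^{1-\alpha}$. Hence
$\psi=\sum_j\psi_j$ is of class $C^{1,\alpha}$ for every $\alpha<1$. Let
$\Omega\subset\{\theta^1<0\}$ be a bounded domain of the same regularity with
\[
 \Omega\cap B(0,3)=\{\theta^1+\psi(r^1)<0\}\cap B(0,3).
\]
It is obtained from a smooth domain with a large flat face, by cutting off the
perturbation outside $B(0,4)$. The set $\{\psi_j>0\}$ has length at most
$4/M_j$. Therefore
\[
 E_j=\partial\Omega\cap B(0,3)\cap\{\psi_j(r^1)>0\}
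 \qquad\text{satisfies}\qquad\sigma(E_j)\le C_d/M_j .
\]

Let $t_j$ be the first time at which $\theta^1=-h_j$. On $\mathcal A_j$, we
have $-h_j\le\theta^1<0$ and $r^1\in I_j'$ throughout $[t_j,t_j+h_j/2]$.
Suppose that $r^1$ changes by at least $D_j$ over this interval. Then it
passes through the center of a bump, where $\theta^1+\psi(r^1)\ge0$. Thus
$\kappa/4<\tau\le t_j+h_j/2$. At time $\tau$ we have $r^1\in I_j'$ and
$\psi(r^1)=-\theta^1>0$, so $Z_\tau\in E_j$. The drift of $r$ is bounded on
$\mathcal A_j$, and $t_j$ is a stopping time. It follows that, for $z\in K$,
\[
 \Pbb_z(\tau\le4\kappa,\ Z_\tau\in E_j)
 \ge m_j-\Pbb\Big(\sqrt{2\gamma\eps/L}\,|W^1_{h_j/2}|\le D_j+Ch_j\Big).
\]
Since $D_j/\sqrt{h_j}=1/M_j$, the right side is at least $m_j/2$ once $M_j$ is
large, whatever the other $M_i$ are.

Each density $k$ in the statement therefore satisfies
$\int_{E_j}k\,d\sigma\ge m_j/j$ for all large $j$. Put $s_j=m_jM_j/(2C_dj)$.
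The part of $E_j$ on which $k<s_j$ carries mass at most $m_j/(2j)$. Hence
\[
 \int\Upsilon(k)\,d\sigma\ge\frac{m_j}{2j}\inf_{s\ge s_j}\frac{\Upsilon(s)}s .
\]
Choosing each $M_j$ so large that the right side exceeds $j$ completes the
proof.
\end{proof}

\subsection{Equilibrium Measures as Boundary Fluxes}\label{sec:flux}

It remains to write the weak equilibrium measure in terms of forward hitting
laws.

\begin{proof}[Proof of Corollary~\ref{cor:flux}]
We cut off the coefficients only outside a neighborhood of $\overline\calD$.
Both $\calL$ and $\calL^*$ satisfy H\"ormander's condition, since successive
brackets of $\partial_{r^i}$ with the drift produce the $p$- and
$\theta$-directions. For large $M$, the functions $\calL e^{Mr^1}$ and
$\calL^*e^{Mr^1}$ have a positive lower bound on $\Omega$. By Dynkin's
formula, $\E_z\tau$ and $\E_z^*\tau$ are bounded. Let
$Rf(z)=\E_z\int_0^\tau f(Z_t)\,dt$, and define $R^*$ in the same way. These
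operators are adjoint in $L^2(\Omega,\pi)$, by Lemma~\ref{lem:dual}.

Choose $\chi\in C_c^\infty(\calD\setminus\overline B)$ equal to $1$ on an open
neighborhood $O$ of $\overline A$, and put $v=\chi(1-h^*)$. By
Lemma~\ref{lem:interior}, $h^*$ is smooth and $\calL^*h^*=0$ in $\Omega$.
Hence the function $f=-\calL^*v$ on $\Omega$ belongs to $C_c^\infty(\Omega)$
and vanishes on $O$. Let $\tau_j\uparrow\tau$ be the exit times from an
exhaustion of $\Omega$ by relatively compact open sets. By martingale
convergence, $h^*(Z_{\tau_j})\to\bfone_{\{Z_\tau\in\partial A\}}$ under
$\Pbb_z^*$. Thus $v(Z_{\tau_j})\to0$, and Dynkin's formula gives $v=R^*f$ in
$\Omega$.

Define a finite signed measure on $\partial A$ by
\begin{equation}\label{eq:eta}
 \eta(E)=\int_\Omega f(z)\,\Pbb_z(Z_\tau\in E)\,\pi(dz).
\end{equation}
Let $F\in C_c^2(O)$. Then $\E_zF(Z_\tau)=F(z)+R\calL F(z)$ and $fF=0$, so
\[
 \int F\,d\eta=\int_\Omega f\,R\calL F\,d\pi=\int_\Omega v\,\calL F\,d\pi
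 =\int(1-h^*)\calL F\,d\pi=\int h^*(-\calL F)\,d\pi .
\]
The last step uses $\int\calL F\,d\pi=0$. A general
$F\in C_c^2(\calD\setminus\overline B)$ is the sum of such a function and an
element of $C_c^2(\Omega)$, for which both sides of \eqref{eq:weak} vanish.
This proves \eqref{eq:weak}.

To see that $\eta\ge0$, let $Q_t,Q_t^*$ be the semigroups killed on leaving
$\calD\setminus\overline B$. The Markov property gives $Q_t^*h^*\le h^*$.
Hence, for $F\ge0$,
\[
 \int h^*(-\calL F)\,d\pi
 =\lim_{t\downarrow0}\frac1t\int h^*(F-Q_tF)\,d\pi
 =\lim_{t\downarrow0}\frac1t\int F\,(h^*-Q_t^*h^*)\,d\pi\ge0 .
\]
By \eqref{eq:eta}, $\eta\le C\omega_0$. Theorem~\ref{thm:main}(i) now provides
the density $k$.

Finally, fix $\lambda=\lambda_0$ and put
$h_\lambda(z)=\E_z[e^{-\lambda\tau};Z_\tau\in E]$. The Markov property gives
$\Pbb_z(Z_\tau\in E)=h_\lambda(z)+\lambda Rh_\lambda(z)$. Since $\pi$ is
comparable to Lebesgue measure on $\Omega$ and $R^*1$ is bounded,
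\[
 \omega_0(E)\le C\int_\Omega(1+\lambda R^*1)\,h_\lambda\,d\pi
 \le C\omega_\lambda(E).
\]
For $C^2$ boundaries, Theorem~\ref{thm:size}(ii) shows that $k$ is bounded.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For smooth coefficients and a bounded Lipschitz domain, degeneracy of the
noise does not create a singular part in the exit law from an initial density
(Theorem~\ref{thm:main}). In particular, the bounded-domain weak equilibrium
measure of the third-order Langevin diffusion is a surface flux
(Corollary~\ref{cor:flux}). Degeneracy does affect the quantitative theory. A
weighted $L^2$ estimate survives for operators in divergence form
(Theorem~\ref{thm:size}), but a drift transverse to the noise can destroy
every estimate beyond $L^1$ (Theorem~\ref{thm:sharp}). The proofs use a
differentiable stochastic flow and Euclidean cones. They do not cover merely
measurable coefficients, or boundaries that are Lipschitz only in the
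intrinsic geometry of the operator.

\appendix
\section{Duality and Interior Regularity}\label{app}

This appendix proves the two standard facts used above. The vector fields are
smooth with compact support, and $P_t$ is the semigroup of \eqref{eq:sde}.

\begin{lemma}[Duality]\label{lem:dual}
Let $\mu$ have a smooth positive density. Write the formal $\mu$-adjoint of
$\calL$ as $\hat\calL+\hat c$, where $\hat\calL=\hat X_0+\frac12\sum_iX_i^2$,
and put
\[
 \hat P_tg(z)=\hat\E_z\Big[g(Z_t)\exp\int_0^t\hat c(Z_s)\,ds\Big].
\]
Then $P_t$ and $\hat P_t$ are adjoint with respect to $\mu$. So are their
versions killed on leaving an open set.
\end{lemma}

In the text, $\mu$ is Lebesgue measure except in Section~\ref{sec:flux}. There
$\mu=\pi$, and on $\calD$ we have $\hat\calL=\calL^*$ and $\hat c=0$.

\begin{proof}
The flows are smooth, their derivatives have moments of all orders, and they
equal the identity outside a compact set. Hence both semigroups preserve
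$C_c^\infty$. For $f,g\in C_c^\infty$, the function
$s\mapsto\int P_sf\,\hat P_{t-s}g\,d\mu$ has derivative zero, which proves the
first claim. Now apply this identity at finitely many times. It shows that
time reversal on $C([0,t];\R^n)$ maps $\int\Pbb_z\,\mu(dz)$ to
$\int\hat\Pbb_z\,\mu(dz)$ weighted by $\exp\int_0^t\hat c(Z_s)\,ds$. The event
that a path stays in an open set is invariant under time reversal, which
proves the second claim.
\end{proof}

The second lemma passes from almost every starting point to every starting
point.

\begin{lemma}[Interior regularity]\label{lem:interior}
Assume H\"ormander's condition. Let $\lambda\ge0$, let $g$ be a bounded Borel
function on $\partial\Omega$, and put
$h(z)=\E_z[e^{-\lambda\tau}g(Z_\tau);\tau<\infty]$. Then
$h\in C^\infty(\Omega)$, $(\calL-\lambda)h=0$, and
\[
 |h(z)|\le C_{z,\lambda}\int|g|\,d\omega_\lambda,\qquad z\in\Omega .
\]
\end{lemma}

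\begin{proof}
Extend $h$ by zero outside $\Omega$. By the Markov property,
\[
 |e^{-\lambda t}P_th(z)-h(z)|\le2\|g\|_\infty\Pbb_z(\tau\le t)=o(t),
\]
locally uniformly in $z\in\Omega$. Test against a function in
$C_c^\infty(\Omega)$, divide by $t$, and use Lemma~\ref{lem:dual}. This shows
that $(\calL-\lambda)h=0$ in the sense of distributions. By H\"ormander's
hypoellipticity theorem \cite{Hormander}, $h$ agrees almost everywhere with a
bounded smooth function $\tilde h$.

Fix $z\in\Omega$ and let $\mu_z=\E_z\int_0^\tau e^{-t}\delta_{Z_t}\,dt$. Then
\begin{equation}\label{eq:occ}
 \int(1-\calL)f\,d\mu_z=f(z),\qquad f\in C_c^\infty(\Omega).
\end{equation}
The adjoint operator also satisfies H\"ormander's condition, so $\mu_z$ has a
smooth density on $\Omega\setminus\{z\}$. To exclude an atom at $z$, take
$f_\delta(y)=\delta^jf((y-z)/\delta)$ with $f\in C_c^\infty(\R^n)$ chosen as
follows. If $X_i(z)\ne0$ for some $i\ge1$, let $j=2$ and
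$\frac12\sum_iD^2f(0)(X_i(z),X_i(z))=1$. Otherwise $X_0(z)\ne0$, and we let
$j=1$ and $X_0(z)\cdot\nabla f(0)=1$. In both cases $f_\delta\to0$ uniformly,
and $\calL f_\delta\to\bfone_{\{z\}}$ pointwise and boundedly. By
\eqref{eq:occ}, $\mu_z(\{z\})=0$.

Thus $\mu_z$ is absolutely continuous. For almost every $t$, we therefore have
$h(Z_t)=\tilde h(Z_t)$ almost surely on $\{t<\tau\}$. Along such times
$t\downarrow0$,
\[
 h(z)=\E_z[e^{-\lambda t}\tilde h(Z_t);t<\tau]+o(1)\longrightarrow\tilde h(z).
\]
Hence $h=\tilde h$. Finally, the solutions of $(\calL-\lambda)h=0$ in
$L^1(\Omega)$ form a Banach space contained in $C^\infty(\Omega)$. By the
closed graph theorem, evaluation at $z$ is continuous on this space. Since
$\|h\|_{L^1(\Omega)}\le\int|g|\,d\omega_\lambda$, the stated bound follows.
\end{proof}

\end{document}
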